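# Counting Stable Communities When the Hierarchy Breaks Down

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the community model of Balcan and Liang, each point may have $\alpha n$ misplaced neighbors, and communities are assembled from compact blobs of size greater than $6\alpha n$. We ask what the model describes when the minimum blob size is $c\alpha n$. We show that a hierarchy is guaranteed exactly when $c>4$, but that for every $c>2$ the number of $(\alpha,\beta)$-stable communities is polynomial in $1/\alpha$, independently of $n$. We determine the exponent for all $c>2$ and $\beta>0$. With $r=\lfloor 1/(c-2)\rfloor$, it is $\max\{1,r\}$, $2r+1$ or $2r+2$, with transitions at $\beta c=2$ and $\beta c=3-c$. We also give a polynomial time algorithm that lists all the communities exactly.

**Keywords:** community detection, overlapping communities, compact blobs.

## 1 Introduction

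A definition of community is most useful when a network contains few communities and all of them can be found. One way to ensure this is to make the definition strong enough that the communities form a hierarchy. Building on the good neighborhood property from clustering [4,6], Balcan and Liang [5] gave such a definition. Their communities are unions of compact blobs, and a $\beta$ fraction of each blob must rank almost the whole community first. The blobs must be more than six times as large as the number of errors allowed to a point. The factor six is chosen to suit their algorithm, and it also appears in [6]. This leaves open what the model describes when blobs are smaller.

Other definitions allow overlap from the start. The internally dense, externally sparse clusters of Mishra et al. [9] can be listed in quasi-polynomial time [1]. There can be $n^{\Omega(\log n)}$ of them [3], and detecting one requires quasi-polynomial time under the Exponential Time Hypothesis [10]. The closest counting result we know is that of Balcan et al. [3], who give polynomial upper and lower bounds, with different exponents, for self-determined communities. Membership there depends on the votes a point receives, at a single scale. In a stable community it depends on the point's own ranking, at the two scales of the blob and the community. We know of no earlier count of stable communities outside the hierarchical range.

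In this paper we replace the factor six by an arbitrary $c>2$ and find the exact exponent of the maximum number of communities. The hierarchy fails at $c=4$, but the model remains tractable down to $c=2$, where the count becomes exponential. In between, the exponent increases in integer steps, and the interaction of the two scales creates two further thresholds in $\beta$.

Several of our tools are known. Guessing the labels of a small sample comes from algorithms for dense graphs [2,7]. Correcting a rough approximation to a community appears in [1,3], and counting objects through the success probability of an algorithm appears in [8,3]. Our first example is a variant of the unions of blocks used in [3]. The main work here is to determine exactly how many choices among far apart points are needed to specify a community.

Section 2 describes the model. Section 3 states the results, presents the algorithm and proves the upper bounds. Section 4 constructs the extremal networks, and Section 5 concludes.

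## 2 Community Model with Small Blobs

Let $V$ be a set of $n$ points. Each point $p$ ranks all of $V$, and $N_s(p)$ denotes the first $s$ points in its ranking, with $N_s(p)=V$ for $s>n$. In our examples each point ranks itself first. The upper bounds do not use this convention.

Fix $c>2$ and $0<\beta\le1$, and write
$$k=\alpha n,\qquad t=ck,\qquad \gamma=c-2,\qquad m=t-2k=\gamma k,\qquad r=\lfloor 1/\gamma\rfloor .$$
We assume that $k$ and $t$ are positive integers and that $t\le n$. All implied constants depend only on $c$ and $\beta$.

**Definition 1.** *A set $A$ with $|A|\ge t$ is a* blob *if $|N_{|A|}(p)\setminus A|\le k$ for all $p\in A$, and $|N_{|A|}(q)\cap A|\le k$ for all $q\notin A$.*

Following [5], call $g\in C$ *great* for $C$ if $|N_{|C|}(g)\setminus C|\le k$. Equivalently, $N_{|C|}(g)$ misses at most $k$ points of $C$. Let $G(C)$ be the set of great points of $C$.

**Definition 2.** *A nonempty set $C$ is a* (stable) community *if*

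- *every $p\in C$ lies in a blob $A_p\subseteq C$, called its witness, with $|A_p\cap G(C)|\ge\beta|A_p|$;*
- *every $q\notin C$ satisfies $|N_{|C|}(q)\cap C|\le k$.*

These are the $\alpha$-compact blobs and $(\alpha,\beta)$-stable communities of [5], with only the size requirement changed. Every blob $A$ is a community with $G(A)=A$, and when $\beta=1$ there are no other communities. Every community has at least $\beta t$ great points. We call a set *small* if it has at most $4k$ points, and *large* otherwise.

**Note 1.** The condition $c>2$ is needed for a polynomial count. Take disjoint sets $K,J$ of size $k$, and let each point rank itself, then $K$, then $J$. Adding to $K$ any $k$ points outside $K\cup J$ gives a blob with $c=2$. There are $\binom{n-2k}{k}$ such blobs.

**Note 2.** The condition $\beta>0$ is also needed. Let $J$ contain at least half the points, and let its members rank $J$ first. Split the other points into groups of size $t$, each ranking its own group and then $J$. For $\beta=0$ every nonempty union of groups is a community, so there can be $2^{\Omega(1/\alpha)}$ communities.

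## 3 Community Counting and Detection Algorithm

We first state the results, then describe Algorithm 1, on which both rest.

**Theorem 1.** *The maximum number of communities in a network on $n$ points is $\Theta(\alpha^{-e})$, where*
$$e=\begin{cases}\max\{1,r\}&\text{if }\beta c>2,\\ 2r+2&\text{if }c\le 5/2\text{ and }\beta c\le 3-c,\\ 2r+1&\text{otherwise.}\end{cases}$$
*The one exception is the range $3<c\le4$, $\beta c\le2$, where the maximum lies between $\Omega(\alpha^{-1})$ and $O(\alpha^{-1}\log(1/\alpha))$. The communities are laminar in all networks, for all $\alpha$, if and only if $c>4$.*

In particular, the maximum number of blobs is $\Theta(\alpha^{-\max\{1,r\}})$. Table 1 lists the first values of $e$.

**Table 1.** The exponent $e$.

| Range of $c$ | $\beta c>2$ | $3-c<\beta c\le2$ | $\beta c\le3-c$ |
|---|---|---|---|
| $c>3$ | 1 | 1 | – |
| $5/2<c\le3$ | 1 | 3 | 3 |
| $7/3<c\le5/2$ | 2 | 5 | 6 |
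| $9/4<c\le7/3$ | 3 | 7 | 8 |

**Theorem 2.** *There is a randomized algorithm that runs in time $O(\alpha^{-(3r+2)}n^2\log n)$ and, with probability at least $1-1/n$, outputs exactly the set of all communities.*

Algorithm 1 is designed for $c\le4$. It starts from an approximation $W$ to an unknown community and grows a window $Z$ of size $O(k)$ in which it corrects $W$. Since $(r+1)\gamma>1$, we can fix a constant $\delta$ with
$$0<\delta<\gamma/6,\qquad (r+1)(\gamma-3\delta)>1+\delta. \tag{1}$$
Put $T=\lceil2/\delta\rceil$. The subroutine Guess is given in Lemma 3, and is used here with $b=14T$ and accuracy $\delta$.

---

**Algorithm 1.** Community Repair

**Input:** nonempty sets $W,U\subseteq V$.

Set $Z=\emptyset$, and repeat the following steps for $T$ rounds.

**Step 1.** Let $X=\mathrm{Guess}(W,Z)$ and $H=X\cup(W\setminus Z)$.

**Step 2.** Record the candidate $\{q:|N_t(q)\cap H|>t/2\}$.

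**Step 3.** Let
$$Y=\{q\notin H:|N_t(q)\cap H|>k+2\delta k\}\cup\{q\in H:|N_t(q)\setminus H|>k+2\delta k\}.$$
If $|Y|\le6k$, add $Y$ to $Z$. Otherwise add $N_t(q)$ for a uniformly random $q\in Y$.

**Step 4.** Add $N_t(q)\cup N_t(q')$ to $Z$, for uniformly random $q\in U$ and $q'\in W$.

**Output:** the $T$ candidates.

---

Lemma 2 handles $c>4$, and Lemma 4 analyzes the algorithm. The upper bound for $\beta c>2$ follows from Lemmas 5 and 6, and the other upper bounds are in Lemma 8. The lower bounds are proved in Section 4. We begin with some basic properties.

**Lemma 1.** *Let $C$ and $D$ be communities.*

*(a) If $q\in C$ then $|N_t(q)\cap C|\ge k+m$, and if $q\notin C$ then $|N_t(q)\cap C|\le k$. Consequently, if $C\not\subseteq D$ then $|C\setminus D|\ge m$.*

*(b) Suppose $|C|\le|D|$. If $G(C)\not\subseteq D$ then $|C\cap D|\le2k$. If $G(C)\cap G(D)\ne\emptyset$ then $|C\setminus D|\le2k$.*

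*(c) The large blobs are laminar, i.e. any two are nested or disjoint.*

*Proof.* (a) For $q\in C$, the set $N_t(q)\subseteq N_{|A_q|}(q)$ has at most $k$ points outside $A_q$, and $t-k=k+m$. For $q\notin C$, use $N_t(q)\subseteq N_{|C|}(q)$. The consequence follows by applying both bounds to a point of $C\setminus D$.

(b) Let $g\in G(C)$. The set $N_{|D|}(g)$ misses at most $k$ points of $C$. If $g\notin D$, it has at most $k$ points in $D$. If $g\in G(D)$, it has at most $k$ points outside $D$.

(c) If two blobs meet and are not nested, both parts of (b) apply, so the smaller blob has at most $4k$ points. □

**Lemma 2.** *If $c>4$, the communities are laminar and there are $O(1/\alpha)$ of them.*

*Proof.* All blobs are large, so they are laminar. Suppose that $|C|\le|D|$, $C\cap D\neq\emptyset$ and $p\in C\setminus D$. A point of $C\cap D$ has nested witnesses in $C$ and in $D$, so $|C\cap D|\ge t$. The witness $A_p\subseteq C$ has $|A_p\cap D|\le2k$ by Lemma 1(b). Thus no blob inside $D$ is nested with $A_p$, and so $A_p\cap D=\emptyset$. But $A_p$ contains a point of $G(C)$, and Lemma 1(b) gives $|C\cap D|\le2k$, a contradiction.

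The inclusion forest has at most $n/t$ leaves, and fewer branching nodes. For nodes $D$ with a single child $C$, the sets $D\setminus C$ are disjoint and have size at least $m$. The total is at most $2n/t+n/m$. □

In Lemmas 3–8 we assume $c\le4$, so that $t\le4k$. For $Z\subseteq V$ and $\theta>0$, define
$$\Gamma_\theta(Z)=\{x: x\in N_{4k}(q)\text{ for at least }\theta k\text{ points }q\in Z\}.$$
Counting pairs gives $|\Gamma_\theta(Z)|\le4|Z|/\theta$.

**Lemma 3.** *For all constants $b,\zeta>0$ there are a constant $\kappa>0$ and a randomized procedure $\mathrm{Guess}(W,Z)$, running in time $O(nk)$, with the following property. If $|Z|\le bk$, it returns a set $X\subseteq Z$ such that, for each community $C$ with $|C\triangle W|\le4k$,*
$$\Pr\big[\,|X\triangle(C\cap Z)|\le\zeta k\,\big]\ge\kappa .$$
*We call $\zeta$ the accuracy.*

*Proof.* Let $\theta=\gamma\zeta/32$ and $\Gamma=\Gamma_\theta(Z)$. For a constant $h$ chosen below, draw $x_1,\dots,x_h\in\Gamma$ and $f_1,\dots,f_h\in\{-1,0,1\}$ uniformly and independently. Return the set of $q\in Z$ for which
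$$|N_t(q)\cap W|+\frac{|\Gamma|}{h}\sum_{i:\,x_i\in N_t(q)}f_i>\frac t2. \tag{2}$$
If $\Gamma$ is empty, omit the sampling and the sum.

Fix $C$, and let $E=(C\triangle W)\setminus\Gamma$. Then $\sum_{q\in Z}|N_t(q)\cap E|\le4\theta k^2$. So all but $16\theta k/\gamma=\zeta k/2$ points $q\in Z$ satisfy $|N_t(q)\cap E|<m/4$. Call these points typical.

Condition on $f_i=\mathbf 1_C(x_i)-\mathbf 1_W(x_i)$ for all $i$. This event has probability $3^{-h}$ and is independent of the $x_i$. For typical $q$, the left side of (2) now has mean within $m/4$ of $|N_t(q)\cap C|$ and variance at most $|\Gamma|^2/h$. By Lemma 1(a), $|N_t(q)\cap C|$ lies on the correct side of $t/2$ by at least $m/2$.

By Chebyshev's inequality, $q$ is misclassified with probability at most $16|\Gamma|^2/(hm^2)$. This is at most $\zeta/(4b)$ for a sufficiently large constant $h$. By Markov's inequality, with probability at least $1/2$ at most $\zeta k/2$ typical points are misclassified. So we can take $\kappa=3^{-h}/2$. □

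We only need to know sizes approximately. Let $w=\lfloor\delta k\rfloor+1$, and call the numbers $t,t+w,t+2w,\ldots$ up to $n$ *levels*. The level of a community $C$ is the largest level $s\le|C|$, so that $|C|-s\le\delta k$. The $j$-th level is at least $j\delta k$. Hence there are $O(1/\alpha)$ levels, of which $O(1)$ are at most $4k$.

**Lemma 4.** *Let $g\in V$, let $U\subseteq V$, and let $s$ be a level. On input $W=N_s(g)$ and $U$, Algorithm 1 records each community $C\subseteq U$ of level $s$ with $g\in G(C)$ with probability $\Omega\big((k/|U|)^r(k/s)^r\big)$. In particular, there are*
$$O\big((|U|/k)^r(s/k)^r\big)$$
*such communities.*

*Proof.* Since $g$ is great, $|W\setminus C|\le k$ and $|C\setminus W|\le(1+\delta)k$. The errors of $W$ outside the window are
$$D^+=(C\setminus W)\setminus Z,\qquad D^-=(W\setminus C)\setminus Z,\qquad D=D^+\cup D^-.$$
These sets only shrink. Each round adds at most $14k$ points to $Z$, so Lemma 3 applies throughout. Whatever happened in earlier rounds, with probability at least $\kappa$ the set $H\triangle C$ in Step 1 consists of $D$ and at most $\delta k$ further points. Suppose this happens. Then $|H\triangle C|\le3k$, and there are four cases.

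*Case 0: $|D|\le2\delta k$.* Then $|H\triangle C|\le3\delta k<m/2$, and Step 2 records $C$ by Lemma 1(a). In the other cases we assume $|D|>2\delta k$.

*Case 1: $|Y|>6k$.* At least half of the points $q\in Y$ are outside $H\triangle C$. For such $q$, the definition of $Y$ and Lemma 1(a) show that $N_t(q)$ has more than $2\delta k$ points in $H\triangle C$, and hence more than $\delta k$ in $D$. So with probability at least $1/2$, Step 3 reduces $|D|$ by at least $\delta k$.

*Case 2: $|Y|\le6k$ and $|Y\cap D|\ge\delta k$.* Step 3 reduces $|D|$ by at least $\delta k$.

*Case 3: $|Y|\le6k$ and $|Y\cap D|<\delta k$.* One of $D^+\setminus Y$ and $D^-\setminus Y$ has at least $\delta k/2$ points.

A point $q\in D^+\setminus Y$ has $|N_t(q)\cap C|\ge k+m$ and $|N_t(q)\cap H|\le k+2\delta k$. Thus $|N_t(q)\cap D^+|\ge m-3\delta k$. Likewise, a point $q'\in D^-\setminus Y$ has $|N_t(q')\setminus C|\ge k+m$ and $|N_t(q')\setminus H|\le k+2\delta k$. Thus $|N_t(q')\cap D^-|\ge m-3\delta k$.

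So Step 4 removes at least $m-3\delta k\ge\delta k$ points from $D^+$ with probability at least $\delta k/(2|U|)$, or removes that many from $D^-$ with probability at least $\delta k/(2s)$.

Now put $a^\pm=\lfloor|D^\pm|/(m-3\delta k)\rfloor$. Suppose that $j\ge1$ rounds remain and that $|D|\le(j+1)\delta k$. By induction on $j$, the four cases show that $C$ is recorded with probability at least
$$(\kappa\delta/2)^j\,(k/|U|)^{a^+}(k/s)^{a^-}.$$
Initially $|D|\le(2+\delta)k\le(T+1)\delta k$, and $a^\pm\le r$ by (1). This proves the probability bound. The count follows because only $T$ candidates are recorded. □

We next treat $\beta c>2$, and write $\lambda=\beta c-2$, so that $0<\lambda\le\gamma$. Every witness now contains at least $(2+\lambda)k$ great points.

**Lemma 5.** *If $\beta c>2$, there are $O(1/\alpha)$ large communities.*

*Proof.* Let $C,D$ be communities that are not nested, with $|C|\le|D|$, and take $p\in C\setminus D$. By Lemma 1(b), its witness in $C$ has at most $2k$ points in $D$. So $G(C)\not\subseteq D$, and therefore $|C\cap D|\le2k$.

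It follows that two communities containing a common community are nested, so the large communities form a forest under inclusion. It also follows, by Lemma 1(b), that two large communities that are not nested have no common great point. The forest therefore has at most $n/(2k)$ leaves, and no more branching nodes than leaves.

Let $D$ be a node with a single child $C$. We claim that $|G(D)\setminus C|\ge\lambda k$. Take $p\in D\setminus C$ with witness $A_p\subseteq D$. If $A_p$ is small, then $|A_p\cap C|\le2k$ by Lemma 1(b), which gives the claim. If $A_p$ is large, it is a node contained in $D$ but not in $C$, so it equals $D$. Then $G(D)=D$, and the claim follows from Lemma 1(a).

The sets $G(D)\setminus C$ for different such nodes are disjoint. Indeed, nodes that are not nested share no great point, and every proper descendant of $D$ lies inside $C$. So there are at most $n/(\lambda k)$ such nodes. □

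For small communities, summing Lemma 4 over $g$ with $U=V$ gives exponent $r+1$. To improve this, we restrict the set $U$ searched from each point.

**Lemma 6.** *If $\beta c>2$, there are $O(\alpha^{-d})$ small communities, where $d=\max\{1,r\}$.*

*Proof.* Define the matrix $Q$ by $Q(q,x)=1/(4k)$ if $x\in N_{4k}(q)$, and $Q(q,x)=0$ otherwise. Choose a constant $\ell\ge3$ with $(1-\lambda/4)^{\ell-2}\le1/16$, and put
$$\eta=4^{-\ell}/16,\qquad U_x=\{q:Q^\ell(q,x)\ge\eta/k\}.$$
The rows of $Q^\ell$ sum to at most one, so $\sum_x|U_x|\le nk/\eta$. We claim that every small community $C$ satisfies $C\subseteq U_x$ for at least $k/2$ points $x\in G(C)$.

Write $G=G(C)$. For $q\in C$, the set $N_{4k}(q)$ misses at most $k$ points of $A_q$, so it contains more than $k$ points of $G$. Let $P$ be the Markov chain on $C$ that moves from $q$ to a uniform point of $N_{4k}(q)\cap G$. Its nonzero entries lie in $[1/(4k),1/k]$, and $Q\ge P/4$ entrywise on $C\times C$.

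For $g,g'\in G$, the supports of $P(g,\cdot)$ and $P(g',\cdot)$ share at least $|G|-2k\ge\lambda k$ points. Thus each step contracts the total variation distance between distributions on $G$ by a factor $1-\lambda/4$. The chain enters $G$ in one step, so any two rows of $P^{\ell-1}$ are at distance at most $1/16$. Since the entries of $P$ lie in $[0,1/k]$, we get
$$|P^\ell(q,x)-P^\ell(q',x)|\le1/(16k)\qquad\text{for all }q,q',x\in C.$$

Fix $q'$. The points with $P^\ell(q',x)<1/(8k)$ carry mass at most $1/2$, and no point carries more than $1/k$. So at least $k/2$ points $x\in G$ have $P^\ell(q',x)\ge1/(8k)$. For these $x$ and all $q\in C$, we have $Q^\ell(q,x)\ge4^{-\ell}/(16k)$. This proves the claim.

A set $U_x$ that contains a community has $k\le|U_x|\le n$. By Lemma 4, the number of small communities $C\subseteq U_x$ with $x\in G(C)$ is then $O((|U_x|/k)^d)=O(\alpha^{1-d}|U_x|/k)$. The sum over $x$ is $O(\alpha^{1-d}n)$, and it counts each small community at least $k/2$ times. □

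The next lemma locates the second threshold in $\beta$. Above that threshold, a single sparse relation links every point of a small witness to many of its great points.

**Lemma 7.** *Suppose that $c>5/2$ or $\beta c>3-c$. There are a constant $\varepsilon>0$ and a relation $R\subseteq V\times V$ of size $O(nk)$ with the following property. For every small blob $A$, every $p\in A$ and every $G\subseteq A$ with $|G|\ge\beta t$, at least $\varepsilon k$ points $g\in G$ satisfy $(p,g)\in R$.*

*Proof.* Let $\rho>0$ be a small constant, chosen at the end. For $Z\subseteq V$, define
$$\Phi(Z)=\{q:|N_t(q)\cap A\cap Z|>k+\rho k\text{ for some small blob }A\}.$$

We first show that $|Z|=O(k)$ implies $|\Phi(Z)|=O(k)$. Take a maximal collection of small blobs $A_1,\dots,A_L$ whose intersections with $Z$ have pairwise symmetric differences larger than $\rho k$. Run $\mathrm{Guess}(\emptyset,Z)$ with accuracy $\rho/2$. Its success events for these blobs are disjoint, so $L=O(1)$. If $q\in\Phi(Z)$, maximality gives $|N_t(q)\cap A_i|>k$ for some $i$, and then $q\in A_i$. Thus $|\Phi(Z)|\le4Lk$.

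For each point $p$, set
$$Z_0=N_{4k}(p),\qquad Z_{i+1}=Z_i\cup\Gamma_\rho(Z_i)\cup\Phi(Z_i),\qquad Z(p)=Z_{\lceil4/\rho\rceil}.$$
Then $|Z(p)|=O(k)$. Let $R$ consist of the pairs $(p,g)$ with $g\in Z(p)$ or $p\in Z(g)$. It has size $O(nk)$.

Fix a small blob $A$. For each $p\in A$, some $i<\lceil4/\rho\rceil$ has $|A\cap(Z_{i+1}\setminus Z_i)|\le\rho k$. The set $X_p=A\cap Z_i$ has three properties.

1. $N_{4k}(p)\cap A\subseteq X_p\subseteq Z(p)$. In particular, $|A\setminus X_p|\le k$.
2. If $q\notin Z(p)$, then $|N_t(q)\cap X_p|\le k+\rho k$, because $q\notin\Phi(Z_i)$.
3. At most $8\rho k^2$ pairs $(x,y)$ have $x\in X_p$ and $y\in N_{4k}(x)\cap(A\setminus X_p)$. Indeed, at most $\rho k$ such points $y$ lie in $Z_{i+1}$, and each is in at most $4k$ pairs. The other at most $4k$ points $y$ lie outside $\Gamma_\rho(Z_i)$, and each is in at most $\rho k$ pairs.

Suppose that $p,g\in A$ and $(p,g)\notin R$. Properties 1 and 2 and Lemma 1(a) give
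$$|X_p\setminus X_g|\ge m-\rho k,\qquad |X_g\setminus X_p|\ge m-\rho k .$$
The set $I=X_p\cap X_g$ has at least $|A|-2k\ge m$ points. By property 3, some $x\in I$ has at most $16\rho k/\gamma$ points of $N_{4k}(x)$ in $A\setminus I$. Since $N_{4k}(x)$ misses at most $k$ points of $A$, we get $|A\setminus I|\le k+16\rho k/\gamma$. With $\rho'=\rho(1+16/\gamma)$, it follows that
$$(\gamma-\rho)k\le|A\setminus X_p|=|A\setminus I|-|X_p\setminus X_g|\le(1-\gamma+\rho')k. \tag{3}$$

If $c>5/2$, then $\gamma>1/2$ and (3) is impossible for small $\rho$. So $A\times A\subseteq R$, and we take $\varepsilon=\beta c$.

Otherwise $\beta c>3-c=1-\gamma>0$. Choose $\rho$ so that $\varepsilon=\beta c-(1-\gamma)-\rho'$ is positive. Given $p$, either $(p,g)\in R$ for all $g\in G$, or (3) holds. In the latter case $G\cap X_p\subseteq Z(p)$ has at least $\varepsilon k$ points. □

**Lemma 8.** *There are $O(\alpha^{-2r-2})$ communities. If $c>5/2$ or $\beta c>3-c$, there are $O(\alpha^{-2r-1})$ when $r\ge1$, and $O(\alpha^{-1}\log(1/\alpha))$ when $r=0$.*

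*Proof.* By Lemma 4 with $U=V$, each point is great for $O(\alpha^{-r}(s/k)^r)=O(\alpha^{-2r})$ communities of level $s$. Each community has at least $\beta t$ great points, and there are $O(1/\alpha)$ levels. This gives the first bound.

For the second, give each point the weight $\mu(g)=1+|\{p:(p,g)\in R\}|/k$. The total weight is $O(n)$. Consider a community $C$ in which $n_1$ points have small witnesses and $n_2$ have large ones.

By Lemma 7, at least $\varepsilon kn_1$ pairs of $R$ end in $G(C)$. By Lemma 1(c), the maximal large witnesses are disjoint, so $|G(C)|\ge\beta n_2$. Hence $\mu(G(C))\ge\min\{\varepsilon,\beta\}|C|$. Double counting with these weights bounds the number of communities of level $s$ by
$$O\Big(\frac ns\,\alpha^{-r}(s/k)^r\Big)=O\big(\alpha^{-r-1}(s/k)^{r-1}\big).$$
The sum of $(s/k)^{r-1}$ over all levels is $O(\alpha^{-r})$ for $r\ge1$, and $O(\log(1/\alpha))$ for $r=0$. □

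*Proof of Theorem 2.* Suppose first that $c\le4$. Choose a uniform point $g$ and a uniform level $s$, and run Algorithm 1 with $W=N_s(g)$ and $U=V$. This takes time $O(nk)$, and by Lemma 4 it records any given community with probability $\Omega(\alpha^{2r+2})$. Since $\alpha\ge1/n$, there are polynomially many communities. So $O(\alpha^{-2r-2}\log n)$ repetitions record all of them, and in particular all blobs, with probability at least $1-1/n$.

Next, extract the distinct blobs from the candidates, in time $O(n^2)$ per candidate. By Lemmas 5 and 6 with $\beta=1$, there are $O(\alpha^{-r-1})$ blobs. Then test Definition 2 for each candidate $C$, by computing $G(C)$, checking the outside points and scanning the list of blobs. Each test costs $O(n^2+n\alpha^{-r-1})=O(n^2\alpha^{-r})$.

For $c>4$, generate the candidates with $c=4$, for which $r$ is also zero, and test them with the given $c$. □

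## 4 Extremal Networks

We now prove the lower bounds in Theorem 1. Since $V$ is always a blob, we may assume that $\alpha$ is sufficiently small. Disjoint groups of size $t$, each ranking itself first, give $\Omega(1/\alpha)$ blobs. This settles $r=0$.

Each construction below uses disjoint sets with at most $n/2$ points in total. The remaining points form a set $J$ whose members rank $J$ first. We describe a ranking by listing sets in order, and any unspecified order is arbitrary. The communities we exhibit avoid $J$ and have size at most $|J|$. So points of $J$ always satisfy the outside condition, and whatever follows $J$ in a ranking is irrelevant.

To see that laminarity fails for $c\le4$, take sets $X_1,X_2,Y$ of size $2k$. Let points of $X_i$ rank $X_i$, then $k$ points of $Y$, then $J$. Let points of $Y$ rank $Y$, then $k$ points from each $X_i$. Then $X_1\cup Y$ and $X_2\cup Y$ are blobs that meet and are not nested.

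### 4.1 Networks with One Order

**Lemma 9.** *Let $r\ge1$. There is a network with $\Omega(\alpha^{-r})$ blobs. If $\beta c\le2$, there is a network with $\Omega(\alpha^{-2r-1})$ communities.*

*Proof.* Take a set $K$ with $k+m\le|K|\le t$, a subset $K_0\subseteq K$ of size $k$, and *petals* $P_1,\dots,P_u$ of size $m$, where $u=\Theta(1/\alpha)$. Points of $K$ rank $K,P_1,\dots,P_u,J$. Points of $P_a$ rank $P_a,K_0,J$. For $S\subseteq[u]$, write $P_S=\bigcup_{a\in S}P_a$.

Every set $K\cup P_S$ satisfies the outside condition, because an omitted petal ranks only $K_0$ from this set before $J$. Every member has at least $k+m$ of its first $t$ neighbors in the set. So $K\cup P_S$ is a blob whenever its size is $t$.

For the first claim, take $|K|=t-rm\ge k+m$. This gives $\binom ur$ blobs.

For the second, take $|K|=2k\ge k+m$, so that every $K\cup P_a$ is a blob. Obtain $S$ from $\{1,\dots,j\}$ by exchanging $r$ elements for elements larger than $j$. Since $rm\le k$, all points of $K$ are great for $K\cup P_S$. They form a fraction $2/c\ge\beta$ of each witness $K\cup P_a$, so $K\cup P_S$ is a community. The number of these sets is
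$$\sum_j\binom jr\binom{u-j}r=\Omega(u^{2r+1}).\qquad\square$$

### 4.2 Networks with Many Orders

To gain another factor $1/\alpha$, we use many groups of great points, each with its own order on the petals. Lemma 1(b) forces overlapping communities to contain great points other than their own, so we put all the groups in every community. A group must then enter a witness whole when it is great, and in pieces of size $m$ when it is not. The sets $L_\sigma$ below select which piece enters.

**Lemma 10.** *If $c\le5/2$ and $\beta c\le3-c$, there is a network with $\Omega(\alpha^{-2r-2})$ communities.*

*Proof.* Here $r\ge2$, $m\le k-m$ and $k-m<rm\le k\le2(k-m)$. Let $u=\Theta(1/\alpha)$. A *frame* consists of

- a set $K$ of size $k$, with a subset $K_0$ of size $k-m$;
- sets $L_0,\dots,L_r$ of size $m$;
- blocks $B_{i,\tau}$ of size $k-m$, for $i\in\mathbb Z_u$ and $0\le\tau\le r$.

In each block $B=B_{i,\tau}$ we choose subsets $B^0,\dots,B^r$. Put $B^\tau=B$. For the other $r$ subsets, arrange $B$ on a cycle and take consecutive arcs of length $m$. By the inequalities above, each point of $B$ lies in one or two arcs.

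Take two disjoint frames, with union $F$, and petals $P_a$ of size $m$ for $a\in\mathbb Z_u$. In the following rankings, set names refer to the point's own frame unless stated otherwise.

- A point of $K$ ranks $K,L_0,\dots,L_r,J$. The sets before $J$ have total size $k+(r+1)m\le t$.
- A point of $L_\sigma$ ranks $L_\sigma,K,J$.
- A point of $P_a$ ranks $P_a$, the set $K$ of the first frame, and $J$.
- A point $x\in B=B_{i,\tau}$ ranks $B$, then $K_0$, then each $L_\sigma$ with $x\in B^\sigma$. This fills $2k$ or $2k+m=t$ places. In the former case it next ranks $m$ points from the set $K$ of the other frame. After these $t$ places it ranks the rest of $F$, then $P_i,P_{i+1},\ldots,P_{i+u-1}$, then $J$.

Within either frame, consider
$$A=K\cup L_\sigma\cup B_{i,\sigma}\cup X, \tag{4}$$
where $X=B_{i',\tau}^\sigma$ for some $i'$ and some $\tau\ne\sigma$. In the first frame we also allow $X$ to be a petal. Then $|A|=t$. To show that $A$ is a blob, we count its points among the first $t$ neighbors of each point.

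- Points of $K$ and $L_\sigma$ have at least $k+m$.
- Points of $B_{i,\sigma}$ have $2(k-m)+m\ge k+m$.
- Points of $X$ have $k+m$. These come from $X\cup K$ if $X$ is a petal, and from $X\cup K_0\cup L_\sigma$ otherwise.
- If $X=B^\sigma_{i',\tau}$, points of $B_{i',\tau}\setminus X$ have only $X\cup K_0$, which has size $k$.
- Points of the remaining blocks of this frame have at most $K_0\cup L_\sigma$, which has size $k$.
- Points of the other sets $L_{\sigma'}$ and of omitted petals have at most $K$.
- Points of the other frame have at most $m\le k$.

So members have at least $t-k$ and outside points have at most $k$, as required.

Now choose $i\in\mathbb Z_u$ and $u/4\le j\le3u/4$. Obtain $S$ from the arc $\{i,\dots,i+j-1\}$ by exchanging $r$ of its elements for elements outside it, and let $C=F\cup P_S$. The outside condition holds, because an omitted petal ranks only $k$ points of $C$ before $J$.

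In both frames, every point of a block $B_{i,\sigma}$ has exactly $rm\le k$ of its first $|C|$ neighbors outside $C$, so it is great. The blobs (4) with this index $i$, using only petals from $S$, lie in $C$ and cover it. In each of them the fraction of great points is at least $(k-m)/t=(3-c)/c\ge\beta$. Hence $C$ is a community.

There are $\Omega(u^{2r+2})$ choices of $i$, $j$ and the exchanged elements. The set $S$ determines $j$. When $u>8r$, any two arcs that produce $S$ start within distance $2r$ of each other, so each $S$ arises at most $4r+1$ times. □

This completes the proof of Theorem 1.

## 5 Conclusion

Stable communities are guaranteed to form a hierarchy only when blobs are more than four times the error allowance, but they can be counted and listed efficiently for every fixed factor above two. We determined the exponent of their maximum number throughout this range, for every $\beta>0$.

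Some questions remain. Our bounds differ by a factor $\log(1/\alpha)$ when $3<c\le4$ and $\beta c\le2$. The implied constants are large, and we have not optimized the running time. We have also treated only the model without bad points. For $(\alpha,\beta,\nu)$-stable communities, the corresponding problem is to count communities up to $\nu$-closeness.
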